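\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,algorithm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\cov}{\mathrm{cov}}

\begin{document}

\title{Optimal unbiased Markov chain Monte Carlo with couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coupled Markov chains give unbiased estimators of integrals with respect to an invariant distribution. Existing theory requires more than two moments of the test function, and shows that cost times variance can approach the asymptotic variance of the underlying chain. We construct an unbiased estimator that replaces this limit by a constant $\sigma_\star^2$, the value of a convex problem involving the Poisson equation and the coupling. The constant never exceeds the asymptotic variance of the chain or the optimal constant of weighted ensemble sampling, and it can be zero when both are positive. The estimator learns its own tuning, applies on any Polish space, and also covers a class of test functions with infinite variance. We prove that no regular unbiased algorithm improves on $\sigma_\star^2$, for every successful coupling of an irreducible finite chain, and on general spaces under two further conditions. We illustrate the results on a random walk and on an autoregressive chain.
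\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) approximates an integral $\pi(h)$ by averaging $h$ along a chain whose kernel $P$ preserves $\pi$. Such averages carry a bias from their initialization, which does not shrink when independent runs are pooled. Building on \citet{GR}, \citet{JOA} removed this bias by running two chains with a coupled kernel $\bar P$ until they meet. Their main result states that the estimator is unbiased, with finite variance and finite expected cost, if the meeting time has geometric tails and $h$ has $2+\eta$ moments. They also show that its inefficiency, defined as expected cost times variance \citep{GW}, can be brought close to the asymptotic variance $V_\infty$ of ordinary MCMC. \citet{MDDJ} and \citet{DJLV} extended the theory to polynomial tails, still with more than two moments of $h$. Recently \citet{PPa,PPb} obtained non-asymptotic bounds and automatic tuning rules, with $V_\infty$ as the target.

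In this paper we show that the same two kernels support a more efficient estimator, and we determine how efficient it can be. Let $g$ solve the Poisson equation $g-Pg=h-\pi(h)$, and let $v(x)$ be the standard deviation of $g$ under $P(x,\cdot)$. We construct unbiased estimators whose inefficiency is asymptotically at most $\sigma_\star^2$, defined in \eqref{eq:sigma}. Under the assumptions of \citet{JOA},
\begin{equation}\label{eq:chain}
\sigma_\star^2\ \le\ \pi(v)^2\ \le\ \pi(v^2)=V_\infty .
\end{equation}
The algorithm is given neither $g$ nor $v$, and no smoothness is assumed. Our hypotheses allow polynomial tails, and also allow test functions with only $1+\eta$ moments when $g$ is sufficiently stable over one step. We then prove a matching lower bound for algorithms that choose their calls to $P$ and $\bar P$ adaptively.

The closest earlier result is Theorem 3.1 of \citet{WAS}. For a $V$-uniformly ergodic kernel and $h^2\le CV$, it identifies the middle term of \eqref{eq:chain} as the best constant among weighted ensemble schemes. That term can be smaller than $V_\infty$ by orders of magnitude. Those schemes are biased at finite times, and the nearly optimal ones are built from the unknown functions $Pg$ and $v$. They do not call $\bar P$, which is what allows us to go below $\pi(v)^2$.

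Several ingredients of the construction are classical. Splitting goes back to \citet{KH}. Approximate solutions of the Poisson equation serve as control variates in \citet{AHO} and \citet{HG}, with piecewise constant approximations in \citet{MV} and tuning on a pilot sample in \citet{KiH}. Couplings are used for variance reduction in \citet{FGR} and \citet{PN}. The problem defining $\sigma_\star$ is an optimal allocation problem of the type studied by \citet{Elf} and, for coupled simulators, by \citet{SU}. The lower bound rests on the sequential information inequality of \citet{Wol}.

Section \ref{sec:est} introduces the assumptions, the constant and the estimator. Section \ref{sec:prop} states the upper and lower bounds and gives a drift criterion for the assumptions. Section \ref{sec:ill} contains examples, and Section \ref{sec:disc} discusses limitations.

\section{Efficient unbiased estimation from coupled chains}\label{sec:est}

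\subsection{Setting and assumptions}

Let $P$ be a $\pi$-invariant Markov kernel on a Polish space $\mathcal X$, and let $\bar P((x,y),\cdot)$ be a kernel with marginals $P(x,\cdot)$ and $P(y,\cdot)$. A \emph{run} starts from a pair $(X_0,Y_0)$ with both marginals equal to $\pi_0$. It draws $X_1\sim P(X_0,\cdot)$, and then $(X_{t+1},Y_t)\sim\bar P((X_t,Y_{t-1}),\cdot)$ for $t\ge1$. Set $\tau=\inf\{t\ge1:X_t=Y_{t-1}\}$. The basic estimator of \citet{JOA}, applied to a function $\phi$, is
\[
H_k(\phi)=\phi(X_k)+\sum_{t=k+1}^{\tau-1}\{\phi(X_t)-\phi(Y_{t-1})\}.
\]
We charge one unit for a draw from $P$, and two units for a draw from $\bar P$ or of the initial pair. Arithmetic and function evaluations are not charged. All functions are measurable. We write $\pi_t=\pi_0P^t$ and $|\phi|_p=\sup_{t\ge0}\pi_t(|\phi|^p)^{1/p}$. We say that $\tau$ has geometric tails if $\Prob(\tau>t)\le C\delta^t$ for some $C<\infty$ and $\delta<1$.

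Let $\sd_x$ and $\sd_{x,y}$ denote standard deviations under $P(x,\cdot)$ and $\bar P((x,y),\cdot)$, with values in $[0,\infty]$. Define
\[
g=\sum_{t\ge0}\{P^th-\pi(h)\},\qquad v(x)=\sd_x(g),\qquad \xi_t=g(X_{t+1})-Pg(X_t).
\]
Lemma \ref{lem:poisson} shows that the series converges under the conditions on $\tau$ and $h$ below.

\begin{assumption}\label{as:erg}
For every $x$, the measure $\bar P((x,x),\cdot)$ is carried by the diagonal. For $\pi_0$-almost every $x$, $P^t(x,\cdot)$ converges to $\pi$ in total variation.
\end{assumption}

\begin{assumption}\label{as:mom}
The user can evaluate a function $W:\mathcal X\to[1,\infty)$ for which one of the following holds.
\begin{enumerate}
\item[(a)] $W\equiv1$, $|h|_p<\infty$ and $\Prob(\tau>t)\le Ct^{-\kappa}$, for some $p,\kappa\in(2,\infty)$ with $1/p+1/\kappa<1/2$.
\item[(b)] The meeting time has geometric tails and, for some $r>1$,
\[
|h|_r+|W|_r+\pi_0(|g|^{2r})+\sup_{t\ge0}\E\big[\{\xi_t^2/W(X_t)\}^r\big]<\infty .
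\]
\end{enumerate}
\end{assumption}

None of the constants needs to be known. Case (a) is the condition of \citet[Theorem 1]{MDDJ}, and it contains the tail and moment conditions of \citet{JOA}. Case (b) allows $\pi(h^2)=\infty$; we return to it in Section \ref{sec:verify}.

The convergence in Assumption \ref{as:erg} follows from the drift condition that \citet{JOA} use to study efficiency. It is also automatic, with $\pi=\lim_t\pi_t$, when $X_0$ and $Y_0$ are independent and $\E[\tau]<\infty$. Indeed, in that case $\E[d_{\rm TV}(P^t(X_0,\cdot),\pi_{t-1})]\le\Prob(\tau>t)$.

\subsection{Split estimator}

We use $W$ to split a run where its increments may be large. The \emph{history} at time $t$ consists of $X_0,Y_0$ and all states drawn in the first $t$ transitions. It generates a $\sigma$-field $\mathcal F_t$. Let $M_t$ be the least number in $\{1,2,4,\dots\}$ that bounds $W$ on this history, and set $M_{-1}=1$.

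From one draw of $(X_0,Y_0)$ we grow a tree of histories. A node at depth $t$ has weight $1/M_{t-1}$. It is a leaf if $\tau=t$. Otherwise it has $M_t/M_{t-1}$ children, which extend it by one transition independently. For a function $F$ of the history at time $\tau$, let $\langle F\rangle$ be the weighted sum of its values on the leaves. The split estimator is
\[
T(\phi)=\langle H_0(\phi)\rangle .
\]
When $W\equiv1$ the tree is a single run and $T=H_0$.

\subsection{Estimator with coupled control variates}

For bounded functions $f$ and $q$, invariance gives
\begin{equation}\label{eq:identity}
\pi(h)=\pi(h-f+q)+\pi(Pf-q).
\end{equation}
If $f\approx g$ and $q\approx Pf$, both integrands are nearly constant. Few runs are then needed for the integrals, and almost all the effort goes into the one-step expectations $Pf(x)$.

These expectations can be estimated jointly. Write $(a\oplus b)(x',y')=a(x')+b(y')$. A draw from $\bar P((x,y),\cdot)$ provides an unbiased estimate $a\oplus b$ of $Pa(x)+Pb(y)$, sometimes with very little noise. Draws from $P$ only have to supply the part of $Pf$ that such terms leave out. Allocating draws in proportion to standard deviation divided by the square root of cost leads to the constant
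\begin{equation}\label{eq:sigma}
\sigma_\star=\inf_{a,b}\left\{\int\sd_x(g-D_x)\,\pi(dx)+\sqrt2\iint\sd_{x,y}(a_{x,y}\oplus b_{x,y})\,\pi(dx)\pi(dy)\right\}.
\end{equation}
The infimum is over bounded functions $a,b$ on $\mathcal X^3$, with
\[
a_{x,y}=a(x,y,\cdot),\qquad b_{x,y}=b(x,y,\cdot),\qquad D_x=\int(a_{x,y}+b_{y,x})\,\pi(dy).
\]
Taking $a=b=0$ shows that $\sigma_\star\le\pi(v)$.

We now define the estimator. A \emph{tuning} $\omega$ consists of integers $k\ge0$, $\ell\ge1$, $m\ge2$, bounded functions $f,q,a,b$, and bounded functions $N_1$ on $\mathcal X$ and $N_2$ on $\mathcal X^2$ with positive integer values. Let $\hat P_1\phi(x)$ be the average of $\phi$ over $N_1(x)$ fresh draws from $P(x,\cdot)$. Likewise let $\hat P_2\Phi(x,y)$ be the average of $\Phi$ over $N_2(x,y)$ fresh draws from $\bar P((x,y),\cdot)$.

Generate independently $\ell$ trees, giving $T^{(1)},\dots,T^{(\ell)}$, and $m$ unsplit runs, the $i$th up to time $\max(k,\tau_i)$. With $x_i=X_k^{(i)}$, compute
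\begin{align*}
\hat D_i&=\frac1{m-1}\sum_{j\ne i}(a_{x_i,x_j}+b_{x_j,x_i}),\qquad
U_{ij}=\hat P_2(a_{x_i,x_j}\oplus b_{x_i,x_j})(x_i,x_j),\\
U_i&=\hat P_1(f-\hat D_i)(x_i)-q(x_i)+\sum_{t=k+1}^{\tau_i-1}\left\{(\hat P_1f-q)(X_t^{(i)})-(\hat P_1f-q)(Y_{t-1}^{(i)})\right\},
\end{align*}
and return
\begin{equation}\label{eq:G}
G_\omega=\frac1\ell\sum_{i=1}^\ell T^{(i)}(h-f+q)+\frac1m\sum_{i=1}^mU_i+\frac1{m(m-1)}\sum_{i\ne j}U_{ij}.
\end{equation}
Given the runs, the contributions of $a$ and $b$ cancel in expectation, because $\bar P$ has marginals $P$. Thus the tuning affects the cost and the variance of $G_\omega$, but not its mean.

\subsection{Learning the tuning}

Fix nested partitions $\mathcal P_J$ of $\mathcal X$, the $J$th with at most $J$ cells, that together generate the Borel $\sigma$-field. For $J\ge2$, let $\Omega_J$ be the set of tunings whose integers and functions are bounded by $J$ in absolute value, and whose functions are constant on cells, or products of cells, of $\mathcal P_J$.

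A \emph{full sample} consists of $J$ trees, $J$ runs up to time $\max(J,\tau)$, $J$ draws from $P$ at each state of these runs, and $J$ draws from $\bar P$ at each pair $(X_k^{(i)},X_k^{(j)})$ with $i\neq j$ and $k\le J$. For every $\omega\in\Omega_J$, taking the first trees, runs and draws as needed yields a copy of $G_\omega$ and of its cost. One pilot sample therefore serves for all tunings.

Algorithm \ref{alg} uses any sequence $J=J_n\ge2$ with $J_n\to\infty$ and $J_n=O(\log n)$. Once the integer components of $\omega$ are fixed, its second step is a convex quadratic problem on a box. In particular a minimizer exists, and we take the lexicographically first.

\begin{algorithm}
\begin{enumerate}
\item Generate $n_0=\lceil\sqrt n\rceil$ independent full samples. Let $\hat\sigma^2_\omega$ and $\hat c_\omega$ be the empirical variance and mean cost of $G_\omega$.
\item Choose $\hat\omega\in\Omega_J$ minimizing $\hat c_\omega\hat\sigma^2_\omega$.
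\item Return the average $G_n$ of $R=\lceil n/\hat c_{\hat\omega}\rceil$ new independent copies of $G_{\hat\omega}$.
\end{enumerate}
\caption{Unbiased estimator $G_n$ of $\pi(h)$ with nominal budget $n$.\label{alg}}
\end{algorithm}

\section{Properties and parallel implementation}\label{sec:prop}

All proofs are in the appendix. The following is our main result.

\begin{prop}\label{prop:main}
Under Assumptions \ref{as:erg}--\ref{as:mom}, for every $n\ge2$, the estimator $G_n$ is unbiased for $\pi(h)$, and its variance and expected cost are finite. Moreover,
\[
\lim_{n\to\infty}\frac{\E[\mathrm{cost}(G_n)]}n=1,\qquad
\limsup_{n\to\infty}\,n\,\Var[G_n]\ \le\ \sigma_\star^2\ \le\ \pi(v)^2\ <\ \infty .
\]
\end{prop}

In case (a), the first sentence remains true if the convergence in Assumption \ref{as:erg} is weakened to $\pi_t(h)\to\pi(h)$. It therefore holds under the hypotheses of \citet[Proposition 3.1]{JOA}. Under Assumption \ref{as:erg}, with geometric tails and $|h|_{2+\eta}<\infty$, Lemma \ref{lem:poisson} gives $g\in L^2(\pi)$. The usual martingale formula then reads $V_\infty=\pi(v^2)$, and \eqref{eq:chain} follows.

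\subsection{Optimality}

An \emph{algorithm} may use auxiliary randomness and draws of the initial pair. At each stage it either stops and returns a number, or calls $P$ at a state, or calls $\bar P$ at a pair. Its choices are measurable functions of what it has seen.

To exclude algorithms that simply know the answer, we require validity under small changes of the kernels. A \emph{tilt} is a pair of bounded functions $s(x,x')$ and $S(x,y,x',y')$ such that, for all $x$ and $y$, the measure $sP(x,\cdot)$ has mass zero and $S\bar P((x,y),\cdot)$ has marginals $sP(x,\cdot)$ and $sP(y,\cdot)$. For small $|\theta|$, the kernel $\bar P_\theta=(1+\theta S)\bar P$ is then a coupling of $P_\theta=(1+\theta s)P$. Geometric tails persist, and $\pi_0P_\theta^t$ converges to an invariant law $\pi^\theta$.

We call an algorithm \emph{regular} if, for each tilt and all $\theta$ in some neighborhood of zero, it stops almost surely when run with $(P_\theta,\bar P_\theta)$, has mean $\pi^\theta(h)$, and has a second moment bounded in $\theta$. We call it \emph{nonsingular} if, for each $\pi\otimes\pi$-null set, it almost surely never calls $\bar P$ at a pair of distinct states in that set. Finally, consider the condition
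\begin{equation}\label{eq:alpha}
\bar P((x,y),\cdot)\ \ge\ \alpha\,P(x,\cdot)\otimes P(y,\cdot)\qquad\text{for all }x\ne y.
\end{equation}

\begin{prop}\label{prop:lower}
Suppose that Assumption \ref{as:erg} holds, that $\tau$ has geometric tails, and that $|h|_r<\infty$ for some $r>1$. Let $Z$ be the output of a regular algorithm with expected cost $c<\infty$.
\begin{enumerate}
\item[(i)] If $\mathcal X$ is finite and $\pi$ charges every state, then $c\,\Var[Z]\ge\sigma_\star^2$.
\item[(ii)] If \eqref{eq:alpha} holds for some $\alpha>0$, then $c\,\Var[Z]\ge\alpha\,\pi(v)^2$. In particular, no such algorithm exists if $\pi(v)=\infty$.
\item[(iii)] If \eqref{eq:alpha} holds for some $\alpha>0$ and the algorithm is nonsingular, then $c\,\Var[Z]\ge\sigma_\star^2$.
\end{enumerate}
If $r>2$ and $W\equiv1$, Algorithm \ref{alg} is regular.
\end{prop}

Part (iii) loses no factor, however small $\alpha$ is. Any coupling can be made to satisfy \eqref{eq:alpha} by moving distinct states independently with probability $\alpha$. We call this a \emph{dilution}. By \eqref{eq:sigma}, the value of $\sigma_\star^2$ after dilution is at least $1-\alpha$ times its original value.

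Every algorithm is nonsingular if $\mathcal X$ is countable and $\pi$ charges every state. For a continuous example, take the coupled Metropolis--Hastings kernel of \citet{JOA} on $\mathbb R^d$, with maximally coupled proposal densities and independent residuals. Suppose that $\pi$ has a positive density and that $(X_0,Y_0)$ has a density. Given the past, the distinct new states produced by a call have a joint density. Hence any two distinct generated states have a joint density. There are countably many such pairs, so every algorithm that calls the kernels only at previously generated states is nonsingular. This includes Algorithm \ref{alg}.

\subsection{Verifying Assumption \ref{as:mom}}\label{sec:verify}

For the choice $W(x)=1+\E[|\xi_0|^{2r}\mid X_0=x]^{1/(2r)}$, the last term in case (b) is at most $|W|_r^r$. At $r=1$ this function is $1+v$. So, apart from its conditions on $h$ and $\pi_0$, case (b) is a strengthening of the necessary condition $\pi(v)<\infty$ by a slightly larger exponent and by uniformity in time. In practice $W$ can be derived from a drift function.

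\begin{prop}\label{prop:drift}
Let $P$ be $\varphi$-irreducible and aperiodic, with $PV\le\lambda V+b_0\one_{\mathcal C}$ for a function $V:\mathcal X\to[1,\infty)$, constants $\lambda<1$ and $b_0<\infty$, and a small set $\mathcal C$. Suppose that $\bar P$ preserves the diagonal, that $\tau$ has geometric tails, and that $\pi_0(V^2)<\infty$. If
\[
|h|\le CV^{\beta}\quad\text{and}\quad PV^{2\beta'}\le CV^{2\beta''}\qquad\text{for some }0<\beta<\beta'\le\beta''<1,
\]
then Assumptions \ref{as:erg} and \ref{as:mom}(b) hold with $W=V^{\beta''}$, and Algorithm \ref{alg} is regular.
\end{prop}

When $PV^2\le CV^2$, Jensen's inequality allows every $\beta<1$. This applies, for instance, to chains with bounded increments when $\log V$ is Lipschitz. The corresponding range in \citet[Proposition 3.3]{JOA} is $\beta<1/2$.

Geometric tails can be checked with \citet[Proposition 3.4]{JOA}. They hold if $\pi_0(V)<\infty$, the drift condition holds with $\mathcal C=\{V\le L\}$ and $\lambda+b_0/(1+L)<1$, and the probability of meeting in one step is bounded away from zero on $\mathcal C\times\mathcal C$. These conditions survive any dilution with $\alpha<1$.

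\subsection{Parallel implementation}

The gain in efficiency does not require long chains. Algorithm \ref{alg} has two simulation stages. Each involves $O(nJ)$ trees and runs, followed by one-step draws that can all be made at once. A tree reaches depth $t+1$ with probability at most $\E[M_t\one(\tau>t)]$. When $\tau$ has geometric tails this decays geometrically, by the proof of Lemma \ref{lem:approx}. Since $k\le J=O(\log n)$, a union bound shows that, with enough processors, the expected number of successive rounds of kernel calls is $O(\log n)$.

\section{Illustrations}\label{sec:ill}

\subsection{Random walk on a triangle}

Let $P$ move from $x$ to $x+\epsilon$ modulo $3$, where $\epsilon$ is a fair sign. The maximal coupling gives opposite signs to distinct states. Consider its dilution with parameter $\alpha\in[0,1]$, and a nonconstant $h$. We have $g(x+\epsilon)=Pg(x)+\gamma_x\epsilon$ with $\gamma_x=\{g(x+1)-g(x-1)\}/2$. Thus $\sum_x\gamma_x=0$ and $\pi(v)=\sum_x|\gamma_x|/3>0$.

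For $x\ne y$, let $z$ be the third state, and set $a_{x,y}(x+\epsilon)=b_{x,y}(y+\epsilon)=-3\gamma_z\epsilon/2$. Set $a=b=0$ elsewhere. Then $D_x(x+\epsilon)=\gamma_x\epsilon$, so the first term of \eqref{eq:sigma} vanishes. The sum of the two signs has variance $2\alpha$, so the second term equals $2\sqrt\alpha\,\pi(v)$. Together with Propositions \ref{prop:main} and \ref{prop:lower}(ii), this gives
\[
\alpha\,\pi(v)^2\le\sigma_\star^2\le4\alpha\,\pi(v)^2 .
\]
The optimal constant therefore depends on the coupling, and it can be an arbitrarily small fraction of $\pi(v)^2$.

\subsection{Autoregressive chain with reflection-maximal coupling}\label{sec:ar}

Let $P(x,\cdot)=\mathcal N(\rho x,1-\rho^2)$ with $0<\rho<1$, so that $\pi=\mathcal N(0,1)$, and let $\pi_0$ have compact support. We use the reflection-maximal coupling described in \citet[Section 4.1]{JOA}. Under it, either the chains meet or $Y'-\rho y=-(X'-\rho x)$. The drift function $1+x^2$ gives geometric tails. For $h(x)=x$ we have $g(x)=x/(1-\rho)$ and
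\[
\pi(v)^2=V_\infty=\frac{1+\rho}{1-\rho},
\]
so weighted ensemble sampling offers no gain. We show that $\sigma_\star=0$.

Let $I_0=[-L,L]$, $I_1=[2L,3L]$, $I_2=-I_1$ and $u_i=\one_{I_i}/\pi(I_i)$. Define
\[
\Gamma(x,y)=\tfrac12\pi(I_0)\{u_0(x)u_1(y)+u_0(x)u_2(y)-u_1(x)u_2(y)\}.
\]
Then $\pi\otimes\pi(|\Gamma|)\le3/2$ and $\int\{\Gamma(x,y)+\Gamma(y,x)\}\pi(dy)=\one_{I_0}(x)$. With $\chi(z)=\max(-B,\min(z,B))/(1-\rho)$, take
\[
a_{x,y}(x')=\Gamma(x,y)\chi(x'-\rho x),\qquad b_{x,y}(y')=\Gamma(x,y)\chi(y'-\rho y).
\]
Since $\chi$ is odd, $a_{x,y}\oplus b_{x,y}$ vanishes unless the chains meet. Where $\Gamma\ne0$ we have $|x-y|\ge L$, so the meeting probability tends to zero uniformly as $L\to\infty$. Hence so does the second term of \eqref{eq:sigma}. The first term tends to the standard deviation of $\zeta/(1-\rho)-\chi(\zeta)$ for $\zeta\sim\mathcal N(0,1-\rho^2)$, which vanishes as $B\to\infty$. Proposition \ref{prop:main} thus gives $\Var[G_n]=o(1/n)$, although the algorithm is told nothing about the symmetry of the kernels.

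\subsection{A test function with infinite variance}

Keep the chain of Section \ref{sec:ar}, dilute the coupling with some $\alpha\in(0,1)$, and take $h(x)=\exp(cx^2)$ with $0<c<1/2$. The earlier results require $c<1/4$, which is the condition for $\pi(h^2)<\infty$. We show that a regular algorithm with finite expected cost exists if and only if
\[
c<c_\star=\frac1{4-2\rho^2}.
\]
A Gaussian integral shows that $(Ph^2)^{1/2}$ is proportional to $\exp\{\vartheta(c)x^2\}$, where $\vartheta(c)=c\rho^2/\{1-4c(1-\rho^2)\}$, with $\vartheta(c)=\infty$ if the denominator is not positive. We have $\vartheta(c)<1/2$ exactly when $c<c_\star$. The same integral shows that $V(x)=\exp(c_3x^2)$ is a drift function for every $c_3\in(0,1/2)$.

If $c<c_\star$, choose $c<c_1<c_\star$ and $\max\{c_1,\vartheta(c_1)\}\le c_2<c_3<1/2$. Proposition \ref{prop:drift} applies with $(\beta,\beta',\beta'')=(c,c_1,c_2)/c_3$.

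If $c\ge c_\star$, note that each $P^th$ increases with $|x|$. Hence $|g(x)-g(y)|\ge|h(x)-h(y)|$, and $v(x)\ge\sd_x(h)\ge(Ph^2)^{1/2}(x)-Ph(x)$. It follows that $\pi(v)=\infty$, and Proposition \ref{prop:lower}(ii) applies.

\section{Discussion}\label{sec:disc}

A coupling designed to remove bias also carries information about $P$, and \eqref{eq:sigma} measures the value of that information. Using it, an unbiased estimator can be strictly more efficient than the chain from which it is built.

The results are asymptotic, and we give no rate for the approach to $\sigma_\star^2$. Generic partitions can be expected to need very large budgets in high dimension, and the construction in Section \ref{sec:ar} relies on rare states. Since \eqref{eq:G} is unbiased for every tuning, richer families of functions can be substituted without affecting validity. Our cost counts kernel calls only, so it ignores the optimization in Algorithm \ref{alg}.

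The lower bound concerns algorithms that access the kernels by simulation, and says nothing about methods that exploit their analytic form. On general spaces we have not determined the optimal constant for algorithms that call $\bar P$ on a $\pi\otimes\pi$-null set, nor proved the pointwise bound without \eqref{eq:alpha}.

\appendix
\section{Proofs}

The letter $C$ denotes finite constants that may change between lines, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. We write $[z]_L=\max(-L,\min(z,L))$ and $v_\phi(x)=\sd_x(\phi)$. The kernel $\bar P$ always preserves the diagonal.

\subsection{Preliminary lemmas}

Define measures $\mu_k$ by
\[
\mu_k(\phi)=\E\Big[\phi(X_k)+\sum_{t=k+1}^{\tau-1}\{\phi(X_t)+\phi(Y_{t-1})\}\Big].
\]
If $\E[\tau]<\infty$, the mass of the positive measure $\mu_k-\pi_k$ tends to zero. For $1\le p'<p$, the inequalities of Minkowski and H\"older give
\begin{equation}\label{eq:holder}
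\Big\||\phi(X_0)|+\sum_{t=1}^{\tau-1}\{|\phi(X_t)|+|\phi(Y_{t-1})|\}\Big\|_{p'}\le2|\phi|_p\sum_{t\ge0}\Prob(\tau>t)^{1/p'-1/p}.
\end{equation}
The first lemma restates the telescoping argument of \citet{GR} and \citet{JOA}.

\begin{lemma}\label{lem:basic}
If $\E[\tau]<\infty$, then $\pi_t$ converges in total variation to an invariant law $\pi_\infty\le\mu_0$, and $\E[H_k(\phi)]=\pi_\infty(\phi)$ for all $\phi\in L^1(\mu_0)$. Under Assumption \ref{as:erg}, $\pi_\infty=\pi$.
\end{lemma}

\begin{proof}
We have $\pi_t(A)\le\pi_{t-1}(A)+\Prob(X_t\in A,\tau>t)$ for every set $A$. So $(\pi_t)$ is Cauchy in total variation and $\pi_t\le\mu_0$. The limit is invariant. For bounded $\phi$, the expectations of the terms of $H_k(\phi)$ telescope to $\pi_\infty(\phi)$. Dominated convergence extends this to $L^1(\mu_0)$, because $\mu_k\le2\mu_0$.
\end{proof}

\begin{lemma}\label{lem:poisson}
Let Assumption \ref{as:erg} hold with $\E[\tau]<\infty$. Put $\varepsilon_t(x)=d_{\rm TV}(P^t(x,\cdot),\pi)$ and $\zeta_t=2\sum_{j>t}\Prob(\tau>j)$. Then $|\varepsilon_t|_1\le\zeta_t$. Under Assumption \ref{as:mom}(a), the series $g$ converges absolutely in $|\cdot|_1$. If $\tau$ has geometric tails and $|h|_r<\infty$ with $r>1$, it converges absolutely in $|\cdot|_{r'}$ for $1\le r'<r$. In both cases $g-Pg=h-\pi(h)$ holds $\mu_0$-almost everywhere.
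\end{lemma}

\begin{proof}
The coupling inequality, conditionally on $\mathcal F_0$ and on $\mathcal F_j$ for $j\ge1$, gives
\[
\pi_0(\varepsilon_t)\le\pi_0(\varepsilon_{t+1})+\Prob(\tau>t+1),\qquad
\pi_j(\varepsilon_t)\le\pi_{j-1}(\varepsilon_t)+\Prob(\tau>t+j).
\]
Since $\pi_0(\varepsilon_t)\to0$, the first inequality implies $\pi_0(\varepsilon_t)\le\zeta_t/2$. The second then implies $|\varepsilon_t|_1\le\zeta_t$.

The measure $\int\pi_j(dx)|P^t(x,\cdot)-\pi|$ has mass at most $2\zeta_t$ and is dominated by $\pi_{j+t}+\pi$. By H\"older's inequality, for any $p>1$,
\[
|P^th-\pi(h)|_1\le2|h|_p\,\zeta_t^{1-1/p}.
\]
In case (a) this is summable, since $(\kappa-1)(1-1/p)>(\kappa-1)(1/2+1/\kappa)>1$. With geometric tails it decays geometrically, and we interpolate with $|P^th-\pi(h)|_r\le2|h|_r$. Finally, $P$ is a contraction for $|\cdot|_1$, so it can be applied term by term.
\end{proof}

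We set $g=0$ on the $\mu_0$-null set where the series does not converge absolutely. Let $K=\sum_{t=0}^{\tau-1}M_t$.

\begin{lemma}\label{lem:tree}
If $\E[K]<\infty$, the tree is almost surely finite and has $\langle K\rangle$ nodes besides the root. For integrable $F$, we have $\E\langle F\rangle=\E[F]$ and $\|\langle F\rangle\|_p\le\|F\|_p$ for $p\ge1$. With $F_t=\E[F\mid\mathcal F_t]$ and $\eta_t^2=\E[(F_{t+1}-F_t)^2\mid\mathcal F_t]$,
\begin{equation}\label{eq:treevar}
\Var\langle F\rangle=\Var[F_0]+\sum_{t\ge0}\E[\eta_t^2/M_t]\quad\text{in }[0,\infty].
\end{equation}
\end{lemma}

\begin{proof}
By induction on $t$, every nonnegative function $\Phi$ of the history at time $t$ satisfies
\begin{equation}\label{eq:many}
\E\Big[\sum_{\text{nodes at depth }t}\Phi/M_{t-1}\Big]=\E[\Phi\,\one(\tau\ge t)].
\end{equation}
Taking $\Phi=M_{t-1}$ and summing over $t\ge1$ shows that the tree is finite. The weight of a node is the total weight of the leaves below it. This gives the count $\langle K\rangle$, and shows that $\langle F\rangle$ is a convex combination. Applying \eqref{eq:many} to the positive and negative parts of $F\one(\tau=t)$ gives the mean. Jensen's inequality gives the norm bound.

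Let $A_t$ be the conditional expectation of $\langle F\rangle$ given the tree up to depth $t$. Applying the mean formula to each subtree, $A_t$ is the weighted sum of $F_t$ over the nodes at depth $t$ and of $F$ over earlier leaves. So $A_{t+1}-A_t$ is the sum of the conditionally independent, centered terms $(F_{t+1}-F_t)/M_t$ over the nodes at depth $t+1$. Its conditional variance is the sum of $\eta_t^2/(M_{t-1}M_t)$ over the nodes at depth $t$, where $\eta_t=0$ on $\{\tau\le t\}$. Now \eqref{eq:many} and the orthogonality of martingale increments give \eqref{eq:treevar}.
\end{proof}

\begin{lemma}\label{lem:approx}
Under Assumptions \ref{as:erg}--\ref{as:mom}, there is $\gamma\in(1,2]$ such that $K\in L^\gamma$ and $\tau,T(h)\in L^{2\gamma}$. For bounded $f$, let $\mathcal E(f)=\Var[T(h-f+Pf)]$. Then
\[
\pi(v_{g-f})^2\le\E[K]\,\mathcal E(f)\qquad\text{and}\qquad\inf_{f\text{ bounded}}\mathcal E(f)=0 .
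\]
In particular, taking $f=0$, we have $\pi(v)<\infty$.
\end{lemma}

\begin{proof}
In case (a), $K=\tau$ has moments of all orders below $\kappa$. In case (b), $M_t$ is at most twice the sum of $W$ over the history, so $\|M_t\|_r\le C(t+1)$. By H\"older's inequality, $\|M_t\one(\tau>t)\|_{r'}$ decays geometrically for $1\le r'<r$, and $K\in L^{r'}$. In both cases $h\in L^1(\mu_0)$, by \eqref{eq:holder}.

Put $e=g-f$ and $\phi=h-f+Pf=\pi(h)+e-Pe$, and let $F=H_0(\phi)$. By Lemma \ref{lem:poisson}, the series $\sum_j\{P^j\phi-\pi(h)\}$ converges to $e+\pi(f)$ in $|\cdot|_1$. Conditioning term by term gives $F_0=\pi(h)+e(X_0)-e(Y_0)$ and, for $t\ge1$,
\[
F_t=\phi(X_0)+\sum_{j=1}^{t-1}\{\phi(X_j)-\phi(Y_{j-1})\}+e(X_t)-e(Y_{t-1}).
\]
Thus $F_1-F_0=e(X_1)-Pe(X_0)$ and, for $t\ge1$,
\[
F_{t+1}-F_t=\{e(X_{t+1})-Pe(X_t)\}-\{e(Y_t)-Pe(Y_{t-1})\}.
\]
Hence $\eta_0=v_e(X_0)$. For $t\ge1$, Minkowski's inequality gives
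\begin{equation}\label{eq:mink}
v_e(X_t)\le v_e(Y_{t-1})+\eta_t,\qquad \eta_t\le\{v_e(X_t)+v_e(Y_{t-1})\}\one(\tau>t).
\end{equation}
By the first inequality, Cauchy--Schwarz and \eqref{eq:treevar},
\[
\pi_t(v_e)\le\E\Big[\sum_{j<\tau}\eta_j\Big]\le\{\E[K]\,\mathcal E(f)\}^{1/2}.
\]
The bound passes to $\pi$ by truncating $v_e$ and letting $t\to\infty$. By the second inequality in \eqref{eq:mink},
\begin{equation}\label{eq:Ebound}
\mathcal E(f)\le4\pi_0(e^2)+2\mu_0(v_e^2/W).
\end{equation}

\emph{Case (a).} Here $T=H_0$, and \eqref{eq:holder} gives $T(h)\in L^{2\gamma}$ for some $\gamma>1$. Choose $2<p_1<p$ with $1/p_1+1/\kappa<1/2$. For $f=\sum_{t<j}P^t[h]_L$ we have $\phi=h-[h]_L+P^j[h]_L$. Since $H_0(1)=1$, \eqref{eq:holder} and Lemma \ref{lem:poisson} give
\[
\mathcal E(f)^{1/2}\le C\big|\phi-\pi([h]_L)\big|_{p_1}\le C\big|h-[h]_L\big|_{p_1}+CL\zeta_j^{1/p_1}.
\]
Let $j\to\infty$ and then $L\to\infty$.

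\emph{Case (b).} Take $f=[g]_L$ with $L\ge1$. The map $z\mapsto z-[z]_L$ is $1$-Lipschitz and vanishes on $[-L,L]$. Therefore $v_e(X_t)^2\le\E[\xi_t^2\one_{E_t}\mid X_t]$, where $E_t$ is the event that $|g(X_{t+1})|$ or $|Pg(X_t)|$ exceeds $L$. It has probability at most $2|g|_1/L$. For $1<r'<r$, we obtain from \eqref{eq:holder} and the inequalities of Jensen and H\"older that
\[
\mu_0(v_e^2/W)\le C|v_e^2/W|_{r'}\le CL^{-(1/r'-1/r)}.
\]
Also $\pi_0(e^2)\le L^{2-2r}\pi_0(|g|^{2r})$. By \eqref{eq:Ebound}, $\mathcal E([g]_L)\le CL^{-c}$ for some $c>0$.

Finally, $T(h)=T(\phi)+T(f-Pf)$ and $\|T(f-Pf)\|_4\le4L\|\tau\|_4$. For $z\ge1$, Markov's inequality with $L=z^{1/4}$ gives
\[
\Prob(|T(h)-\pi(h)|>2z)\le Cz^{-2-c/4}+Cz^{-3}.
\]
So $T(h)\in L^{2\gamma}$ for some $\gamma>1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}

Write $\sigma_\omega^2$ and $c_\omega$ for the variance and expected cost of $G_\omega$.

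\paragraph{Step 1: validity.} Given the runs, the last two terms of \eqref{eq:G} have total expectation $m^{-1}\sum_iH_k^{(i)}(Pf-q)$. Lemmas \ref{lem:basic} and \ref{lem:tree} and identity \eqref{eq:identity} give $\E[G_\omega]=\pi(h)$. If $f,q,a,b$ are bounded by $J$, then
\begin{equation}\label{eq:dom}
\Big|G_\omega-\frac1\ell\sum_{i=1}^\ell T^{(i)}(h)\Big|\le CJ\Big(\frac1\ell\sum_{i=1}^\ell\langle\tau\rangle^{(i)}+\frac1m\sum_{i=1}^m\tau_i\Big).
\end{equation}
A full sample has expected cost at most $CJ^4$. So $\sigma^2_\omega\le CJ^2$ and $c_\omega\le CJ^4$ on $\Omega_J$. Conditioning on the pilot proves that $G_n$ is unbiased with finite variance. Its expected cost is finite because $\hat c_\omega\ge1$, so that $R\le n$. In case (a), this step uses the convergence in Assumption \ref{as:erg} only to identify $\pi_\infty(h)=\lim_t\pi_t(h)$ with $\pi(h)$.

\paragraph{Step 2: a nearly optimal tuning.} Fix $\epsilon>0$. Choose $a,b$ within $\epsilon$ of the infimum in \eqref{eq:sigma}, and a bounded $f$ with $\mathcal E(f)\le\epsilon^2$. Define the bounded functions
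\[
u(x)=\sd_x(f-D_x)+\epsilon,\qquad w(x,y)=\sd_{x,y}(a_{x,y}\oplus b_{x,y})+\epsilon .
\]
By Lemma \ref{lem:approx}, the number $A=\pi(u)+\sqrt2\,\pi\otimes\pi(w)$ is at most $\sigma_\star+C\epsilon$, with $C$ independent of $\epsilon$. For $N>0$ take
\[
q=Pf,\qquad \ell=\lceil\epsilon N\rceil,\qquad N_1=\Big\lceil\frac{Nu}m\Big\rceil,\qquad N_2=\Big\lceil\frac{Nw}{\sqrt2\,m(m-1)}\Big\rceil .
\]
Given the runs, the last two terms of \eqref{eq:G} now have total mean zero, and all one-step draws are independent. Hence
\begin{equation}\label{eq:varomega}
N\sigma_\omega^2\le\epsilon+\E\Big[\frac{\sd_{x_1}(f-\hat D_1)^2}{u(x_1)}\Big]+(\mu_k-\pi_k)(v_f^2/u)+\sqrt2\,\pi_k\otimes\pi_k(w).
\end{equation}
With $c_0$ the expected cost of a tree, we also have, for fixed $k$ and $m$,
\begin{equation}\label{eq:costomega}
\lim_{N\to\infty}c_\omega/N=c_0\epsilon+\mu_k(u)+\sqrt2\,\pi_k\otimes\pi_k(w).
\end{equation}

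Now let $k,m\to\infty$. Given $x_1$, for each $x'$, the variable $\hat D_1(x')$ averages $m-1$ independent bounded terms. Their mean is within $O(d_{\rm TV}(\pi_k,\pi))$ of $D_{x_1}(x')$, uniformly in $x_1$ and $x'$. So $\E[\sd_{x_1}(\hat D_1-D_{x_1})^2]\to0$. Since $u$ is bounded and $u\ge\epsilon$, the right side of \eqref{eq:varomega} has upper limit at most $\epsilon+A$. The right side of \eqref{eq:costomega} tends to $c_0\epsilon+A$. As $\epsilon$ is arbitrary, the infimum of $c_\omega\sigma_\omega^2$ over all tunings is at most $\sigma_\star^2$.

\paragraph{Step 3: piecewise constant tunings.} Fix a tuning $\omega$ with all components bounded by an integer $B$, and compute it from a full sample of size $B$. For each of its functions, the expected counting measure of the points at which it could be evaluated is a finite measure on $\mathcal X$, $\mathcal X^2$ or $\mathcal X^3$. Replace the function by its averages under that measure over the cells, or products of cells, of $\mathcal P_J$. Use the value $1$ on null cells, and round $N_1,N_2$ to the nearest integer. For $J\ge B$ this gives $\omega_J\in\Omega_J$, with components bounded by $B$.

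By martingale convergence the new functions converge almost everywhere to the original ones. Almost surely there are finitely many evaluation points, so $G_{\omega_J}$ and its cost converge almost surely to $G_\omega$ and its cost. The estimators are dominated in $L^2$ by \eqref{eq:dom}, and the costs by that of the full sample. Thus $c_{\omega_J}\sigma^2_{\omega_J}\to c_\omega\sigma_\omega^2$. With Step 2,
\begin{equation}\label{eq:oracle}
\limsup_{J\to\infty}\ \inf_{\omega\in\Omega_J}c_\omega\sigma^2_\omega\le\sigma_\star^2 .
\end{equation}

\paragraph{Step 4: the pilot.} Let $\Delta=\sup_{\omega\in\Omega_J}(|\hat\sigma^2_\omega-\sigma^2_\omega|+|\hat c_\omega-c_\omega|)$. For each $(k,\ell,m)$, expand $f,q,a,b$ in cell indicators, and separate the possible values of $N_1$ and $N_2$. For example, the contribution of $a$ to the last term of \eqref{eq:G} is a sum over cells $A_1,A_2,A_3$ and integers $\nu\le J$. The coefficient is $a(A_1,A_2,A_3)\one\{N_2(A_1,A_2)=\nu\}$. It multiplies the average over $i\ne j$ of $\one_{A_1}(x_i)\one_{A_2}(x_j)$ times the fraction of the first $\nu$ draws at $(x_i,x_j)$ whose first coordinate lies in $A_3$.

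In this way all the $G_\omega$, $\omega\in\Omega_J$, are linear combinations of one family of $O(J^7)$ statistics, with coefficients at most $4J$ in absolute value. By Lemma \ref{lem:approx} these statistics are uniformly bounded in $L^{2\gamma}$. Similarly, the cost of $G_\omega$ is the cost of its trees and runs, plus a linear combination of the numbers of queried states and pairs in each cell or product of cells. The number of these statistics, their $L^\gamma$ norms and their coefficients are bounded by powers of $J$.

The inequality of \citet{vBE} implies that the mean of $n_0$ independent copies of $Z\in L^\gamma$ has expected absolute error at most $4\|Z\|_\gamma n_0^{1/\gamma-1}$. Apply it to the cost statistics, and to the pairwise products of the other statistics after centering. Products of two centered sample means contribute only $O(1/n_0)$ to each empirical covariance. Summing, for an absolute constant $d$,
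\begin{equation}\label{eq:Delta}
\E[\Delta]\le CJ^{d}n_0^{1/\gamma-1}.
\end{equation}

On $\{\Delta\le1\}$, the definition of $\hat\omega$ gives $\hat c_{\hat\omega}\sigma^2_{\hat\omega}\le\inf_{\Omega_J}c_\omega\sigma_\omega^2+CJ^4\Delta$. On $\{\Delta>1\}$ we have $\hat c_{\hat\omega}\sigma^2_{\hat\omega}\le(CJ^4+\Delta)CJ^2\le CJ^6\Delta$. Since $G_n$ is unbiased given the pilot,
\[
n\Var[G_n]=\E[n\sigma^2_{\hat\omega}/R]\le\E[\hat c_{\hat\omega}\sigma^2_{\hat\omega}]\le\inf_{\Omega_J}c_\omega\sigma_\omega^2+CJ^6\,\E[\Delta].
\]
The variance bound follows from \eqref{eq:oracle}, \eqref{eq:Delta} and $J=O(\log n)$. Finally, $\hat c_{\hat\omega}\ge1$ gives $|Rc_{\hat\omega}-n|\le n\Delta+CJ^4$, and the pilot has expected cost $O(J^4\sqrt n)$. So the total expected cost is $n+o(n)$. \qed

\subsection{Proof of Proposition \ref{prop:lower}}

\paragraph{Step 1: derivative of the target.} Fix a tilt bounded by $B$, and let $\cov_x$ denote covariance under $P(x,\cdot)$. The likelihood ratio of $t$ transitions is at most $(1+B|\theta|)^t$. So for small $|\theta|$ the tails of $\tau$ are uniformly geometric, and Lemma \ref{lem:basic} applies to the tilted kernels. Let $\Lambda_\theta$ be the likelihood ratio of a run up to $\tau$. If $|\phi|_{r'}<\infty$ for some $r'>1$, then \eqref{eq:holder}, H\"older's inequality and dominated convergence show that, for small $|\theta|$, $\phi\in L^1(\pi^\theta)$ and
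\[
\pi^\theta(\phi)=\E[\Lambda_\theta H_0(\phi)]\to\pi(\phi)\quad\text{as }\theta\to0.
\]
By Lemma \ref{lem:poisson} this applies to $h$, $g$, $P|g|$ and $x\mapsto\cov_x(s,g)$. Since $\pi^\theta\ll\mu_0$, the Poisson equation and invariance give
\[
\frac{\pi^\theta(h)-\pi(h)}\theta=\frac{\pi^\theta(P_\theta g-Pg)}\theta=\int\cov_x(s,g)\,\pi^\theta(dx)\to\int\cov_x(s,g)\,\pi(dx).
\]

If $r>2$ and $W\equiv1$, the same bounds show that $\E[\Lambda_\theta H_0(h)^2]$ is bounded near $\theta=0$. Step 1 of the previous proof, applied to the tilted kernels, then shows that Algorithm \ref{alg} is regular.

\paragraph{Step 2: information inequality.} Let $S_1,\dots,S_\nu$ be the values of the tilt at the successive calls of the algorithm: $s$ for a call to $P$, and $S$ for a call to $\bar P$. These are bounded martingale differences, and $\E[\nu]\le c$. So $\Sigma=\sum_iS_i$ has mean zero and variance $I=\E\sum_iS_i^2$. The likelihood ratio of the whole computation is $L_\theta=\prod_i(1+\theta S_i)$. It has mean one, because the algorithm stops under the tilted kernels. Taylor's formula gives $-\E[\log L_\theta]=\theta^2I/2+O(|\theta|^3)$.

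The nonnegative variables $(L_\theta-1-\log L_\theta)/\theta^2$ converge almost surely to $\Sigma^2/2$, and their means converge to $I/2$. By Scheff\'e's lemma they converge in $L^1$. They dominate $(\sqrt{L_\theta}-1)^2/\theta^2$, so $(\sqrt{L_\theta}-1)/\theta\to\Sigma/2$ in $L^2$.

Put $Z'=Z-\pi(h)$. By regularity, $Z'(\sqrt{L_\theta}+1)$ is bounded in $L^2$. It converges almost surely, hence weakly in $L^2$, to $2Z'$. Therefore
\[
\{\pi^\theta(h)-\pi(h)\}/\theta=\E[Z'(L_\theta-1)]/\theta\to\E[Z'\Sigma].
\]
By Step 1 and Cauchy--Schwarz, every tilt satisfies
\begin{equation}\label{eq:CR}
\Big(\int\cov_x(s,g)\,\pi(dx)\Big)^2\le I\,\Var[Z].
\end{equation}
Here $I$ is the expected sum of $\sd_x(s)^2$ over the calls to $P$ and of $\sd_{x,y}(S)^2$ over the calls to $\bar P$.

\paragraph{Step 3: proof of (ii).} For $x\ne y$, let $\psi\le1/\alpha$ be a jointly measurable density of $P(x,\cdot)\otimes P(y,\cdot)$ with respect to $\bar P((x,y),\cdot)$. With $f=[g]_L$, define
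\[
s(x,x')=\frac{f(x')-Pf(x)}{v_f(x)+1/L},\qquad S=\psi\,\{s(x,x')+s(y,y')\}\quad\text{for }x\ne y,
\]
and $S=s(x,x')$ for $x=y$. This is a tilt with $\sd_x(s)^2\le1$ and $\sd_{x,y}(S)^2\le2/\alpha$. Hence $I\le c/\alpha$.

Both $f$ and $g-f$ are nondecreasing functions of $g$, so $\cov_x(f,g)\ge v_f(x)^2$ and $\cov_x(s,g)\ge v_f(x)-1/L$. The formula $2v_f(x)^2=\iint\{f(x')-f(x'')\}^2P(x,dx')P(x,dx'')$ shows that $v_f\uparrow v$ as $L\to\infty$. Monotone convergence in \eqref{eq:CR} proves (ii). From now on we may assume $\pi(v)<\infty$.

\paragraph{Step 4: duality.} Let $\mathcal H$ be the product of the $L^2$ spaces of the measures $\pi(dx)P(x,dx')$ and $\pi(dx)\pi(dy)\bar P((x,y),dx'dy')$. On $\mathcal H$, consider the continuous seminorm
\[
\mathsf n(\phi,\Phi)=\int\sd_x(\phi)\,\pi(dx)+\sqrt2\iint\sd_{x,y}(\Phi)\,\pi(dx)\pi(dy),
\]
and the subspace $\mathcal K$ of all pairs $(-D,a\oplus b)$ with $a,b$ bounded. For bounded $f$, the $\mathsf n$-distance from $(f,0)$ to $\mathcal K$ is at least $\sigma_\star-\pi(v_{g-f})$. By the Hahn--Banach theorem, there is a linear functional bounded by $\mathsf n$ that vanishes on $\mathcal K$ and equals this distance at $(f,0)$. It is the inner product with some $(s,S)\in\mathcal H$. We draw three consequences.

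First, the functional vanishes on functions of the starting states alone, so $s$ and $S$ are conditionally centered. Second, testing it on $(s\one_A(x),0)$ gives $\int_A\sd_x(s)^2d\pi\le\int_A\sd_x(s)d\pi$ for every $A$. Hence $\sd_x(s)^2\le1$ almost everywhere, and in the same way $\sd_{x,y}(S)^2\le2$. Third, vanishing on $\mathcal K$ means that, for almost every $(x,y)$, the marginals of $S\bar P((x,y),\cdot)$ are $sP(x,\cdot)$ and $sP(y,\cdot)$.

Set $s(x,\cdot)=0$ at the exceptional states. The properties of $s$ then hold everywhere, and those of $S$ hold outside a $\pi\otimes\pi$-null set $\mathcal N$. Since $|\cov_x(s,g-f)|\le v_{g-f}(x)$,
\begin{equation}\label{eq:dual}
\int\cov_x(s,g)\,\pi(dx)\ge\sigma_\star-2\pi(v_{g-f}).
\end{equation}
In the setting of (i), take $f=g$. Then $\mathcal N$ is empty and $(s,S)$ is a tilt with $I\le c$. So \eqref{eq:CR} and \eqref{eq:dual} prove (i).

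\paragraph{Step 5: proof of (iii).} In general $(s,S)$ is unbounded, so we truncate it and repair the marginals. Let $s^L$ and $\tilde S^L$ be $[s]_L$ and $[S]_L$, centered under $P(x,\cdot)$ and $\bar P((x,y),\cdot)$. With conditional expectations under $\bar P((x,y),\cdot)$, define
\[
r_1=s^L(x,x')-\E_{x,y}[\tilde S^L\mid X'=x'],\qquad r_2=s^L(y,y')-\E_{x,y}[\tilde S^L\mid Y'=y'].
\]
Bounded, jointly measurable versions exist because $\mathcal X$ is Polish. Put $S^L=\tilde S^L+\psi(r_1+r_2)$ for $x\ne y$, and $S^L=s^L(x,x')$ for $x=y$. As $r_1$ and $r_2$ are centered, $(s^L,S^L)$ is a tilt. Moreover $\sd_x(s^L)\le1$ for all $x$.

For distinct $x,y$ with $(x,y)\notin\mathcal N$, the marginal property of $S$ gives
\[
\sd_x(r_1)\le\sd_x(s^L-s)+\sd_{x,y}(\tilde S^L-S),
\]
and similarly for $r_2$. Also
\[
\sd_{x,y}(S^L-S)\le\sd_{x,y}(\tilde S^L-S)+\alpha^{-1/2}\{\sd_x(r_1)+\sd_y(r_2)\}.
\]
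These quantities are bounded uniformly in $L,x,y$, and tend to zero pointwise as $L\to\infty$. The algorithm avoids $\mathcal N$ off the diagonal and makes an integrable number of calls. By dominated convergence, the information $I_L$ of the tilt $(s^L,S^L)$ satisfies $\limsup_LI_L\le c$. Furthermore $\cov_x(s^L,g)\to\cov_x(s,g)$ almost everywhere, with domination by $v$. So \eqref{eq:CR} and \eqref{eq:dual} yield
\[
(c\,\Var[Z])^{1/2}\ge\sigma_\star-2\pi(v_{g-f}).
\]
Finally take $f=[g]_B$ and let $B\to\infty$. We have $v_{g-f}\le v$, and $v_{g-f}\to0$ wherever $v<\infty$. Hence $\pi(v_{g-f})\to0$. \qed

\subsection{Proof of Proposition \ref{prop:drift}}

By Jensen's inequality $V^\beta$ also satisfies a geometric drift condition towards $\mathcal C$. Theorem 15.0.1 of \citet{MT} then provides $\varrho<1$ such that
\[
|P^t\phi(x)-\pi(\phi)|\le C\varrho^tV^\beta(x)\qquad\text{for all }x,\ t\text{ and }|\phi|\le V^\beta .
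\]
This gives Assumption \ref{as:erg} and $|g|\le CV^\beta$. Iterating the drift condition gives $|V|_1<\infty$.

Choose $r>1$ with $\beta r\le\beta'$ and $\beta''r\le1$. Then $|h|_r$, $|W|_r$ and $\pi_0(|g|^{2r})$ are finite. Moreover,
\[
\E[|\xi_t|^{2r}\mid X_t]\le CPV^{2\beta'}(X_t)\le CW(X_t)^2\le CW(X_t)^{2r}.
\]
So $\E[\{\xi_t^2/W(X_t)\}^r]\le C|W|_r^r$, and Assumption \ref{as:mom}(b) holds.

For regularity, fix a tilt. Since $P_\theta\le(1+C|\theta|)P$, and likewise for $\bar P_\theta$, the drift condition, the bound on $PV^{2\beta'}$ and the geometric tails hold uniformly for small $|\theta|$. Choose $t$ such that $P^t$ contracts the $V^\beta$-norm of signed measures of mass zero by a factor $1/4$. For this fixed $t$ we have $|P_\theta^t-P^t|\le C|\theta|P^t$, so $P_\theta^t$ contracts that norm by a factor $1/2$ for small $|\theta|$. Hence the Poisson solutions of the tilted chains are bounded by $CV^\beta$, uniformly in small $|\theta|$.

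The estimates above are therefore uniform, and \eqref{eq:Ebound} with $f=0$ bounds the variance of $T(h)$ uniformly. Step 1 of the proof of Proposition \ref{prop:main}, applied to the tilted kernels, shows that Algorithm \ref{alg} is regular. \qed

\end{document}
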